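# A SHORT CONVERGENCE PROOF FOR A TWO-STEP ITERATIVE METHOD FOR THE ABSOLUTE VALUE EQUATION

Claude

*Autonomous unpublished manuscript*

*In this paper, we give a short proof of a theorem of Esmaeili, Mirzapour and Mahmoodabadi: if $\|A^{-1}\|<1/4$, then the equation $Ax-|x|=b$ has exactly one solution, and their modified generalized Newton iteration converges to it linearly from every starting point. The proof consists of two subtractions and a geometric series, and it quotes no solvability theorem, fixed point theorem or perturbation lemma. It needs only $\|A^{-1}\|<1/3$, dispenses with their assumption that the iterates are nonzero, and gives the best possible one-step error factor in terms of $\|A^{-1}\|$.*

**Keywords:** Absolute value equation, Generalized Newton method, Two-step iterative algorithm, Linear convergence.

**MSC2010:** 65H10, 90C33, 49M15.

## 1. Introduction

This article concerns the absolute value equation (AVE):

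$$Ax-|x|=b, \tag{1}$$

where $A\in R^{n\times n}$, $b\in R^n$, and the absolute value is taken componentwise. Using the link between (1) and the linear complementarity problem, Mangasarian and Meyer [9] proved unique solvability when $\|A^{-1}\|<1$. Mangasarian [8] introduced a generalized Newton method and proved its linear convergence for $\|A^{-1}\|<1/4$ and nonzero iterates. For that method, the bound was raised to $1/3$ by Griewank et al. [4] and by Bello Cruz, Ferreira and Prudente [2]; see also [5,7]. A fixed point iteration was studied in [11]. Esmaeili, Mirzapour and Mahmoodabadi [3] combined the two approaches in a two-step algorithm. Their main result [3, Proposition 2.4] is that, if $\|A^{-1}\|<1/4$ and the iterates are nonzero, then (1) is uniquely solvable for every $b$, and their modified Newton iteration is well defined and converges linearly to the solution from every starting point.

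The proofs in [2,3,8] have three parts. They obtain the solution from [9], estimate the error in terms of the inverse of the Newton matrix, and bound that inverse by the Banach perturbation lemma. In Sect. 2 we prove the theorem of [3] without the first and third parts. We write the iteration with $A$ alone on the left, so that it differs from (1) only by terms of the size of the step. The triangle inequality then shows that the steps contract, which produces a solution, and that the errors contract, which gives uniqueness and the rate. In Sect. 3 we check that the resulting error factor is attained.

## 2. The two-step iterative algorithm

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Any $p$-norm, $1\le p\le\infty$, would serve equally well. Put

$$f(x)=Ax-|x|-b,\qquad D(x)=\operatorname{diag}(\operatorname{sign}(x)), \tag{2}$$

with $\operatorname{sign}(0)=0$. The first step of the algorithm in [3] repeats $x^{k+1}=x^k-A^{-1}f(x^k)$ until $\|f(x^k)\|$ reaches a positive tolerance. The second step repeats, down to a smaller positive tolerance, the modified generalized Newton iteration:

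$$\begin{aligned} y^k&=x^k-A^{-1}f(x^k),\\ x^{k+1}&=x^k-(A-D(y^k))^{-1}f(x^k).\end{aligned} \tag{3}$$

We first record the two facts about $|\cdot|$ and $D$ that will be used.

**Lemma 2.1.** *For all $u,v\in R^n$:*

$$\big\||u|-|v|\big\|\le\|u-v\|,\qquad \|D(u)v\|\le\|v\|. \tag{4}$$

*Proof.* In each component, $\big||u_i|-|v_i|\big|\le|u_i-v_i|$ and $|\operatorname{sign}(u_i)v_i|\le|v_i|$. $\square$

The next statement contains [3, Proposition 2.4], whose hypothesis $\|A^{-1}\|<1/4$ gives $q<2/3$.

**Proposition 2.1.** *Let $A$ be nonsingular with $\|A^{-1}\|<1/3$, and put $\sigma=1/\|A^{-1}\|$ and $q=2/(\sigma-1)<1$. Then, for every $b$, the AVE (1) has exactly one solution $x^*$. For every $x^0$, the iteration (3) is well defined and*

$$\|x^{k+1}-x^*\|\le q\,\|x^k-x^*\|,\qquad k=0,1,2,\dots \tag{5}$$

*Proof.* Write $D_k=D(y^k)$. For $v\ne0$ we have $\|Av\|\ge\sigma\|v\|>\|D_kv\|$, so $A-D_k$ is nonsingular and the iterates exist. With $d^k=x^{k+1}-x^k$, the iteration says $(A-D_k)d^k=-f(x^k)$, that is,

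$$Ax^{k+1}=|x^k|+b+D_kd^k. \tag{6}$$

Subtract two consecutive equations (6) and use (4):

$$\sigma\|d^{k+1}\|\le\|Ad^{k+1}\|=\big\||x^{k+1}|-|x^k|+D_{k+1}d^{k+1}-D_kd^k\big\|\le\|d^{k+1}\|+2\|d^k\|.$$

Thus $\|d^{k+1}\|\le q\|d^k\|$, so $\sum_k\|d^k\|<\infty$ and $\{x^k\}$ converges. Since $\|D_kd^k\|\le\|d^k\|\to0$, equation (6) shows that the limit solves (1).

Now let $x^*$ be any solution and put $e^k=x^k-x^*$, so that $d^k=e^{k+1}-e^k$. Subtract $Ax^*=|x^*|+b$ from (6) and use (4):

$$\sigma\|e^{k+1}\|\le\|Ae^{k+1}\|=\big\||x^k|-|x^*|+D_ke^{k+1}-D_ke^k\big\|\le\|e^{k+1}\|+2\|e^k\|.$$

This is (5). It shows that every solution equals $\lim_k x^k$, so there is only one. $\square$

**Remark 2.1.** The proof uses nothing about the matrices $D_k$ except $\|D_k\|\le1$. Under the same hypothesis $\|A^{-1}\|<1/3$, it therefore also covers the first step of the algorithm ($D_k=0$) and Mangasarian's method ($D_k=D(x^k)$). In each case $f(x^k)\to0$, so both loops of the two-step algorithm stop in exact arithmetic.

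**Remark 2.2.** The closest earlier result on the rate is [2, Theorem 2], which gives the bound $1/3$ and the same factor $q$ for Mangasarian's method. The gain over $1/4$ comes from using the Lipschitz constant $1$ in (4) where [3,8] use $2$. This is explained in [7] and [5, Remark 1], and the latter also notes that the assumption $D(x^k)\ne0$ is unnecessary in [8]. These improvements are not our ideas.

What we contribute is the shorter argument. One could shorten the earlier proofs by replacing [9] with the contraction principle for $x\mapsto A^{-1}(|x|+b)$; compare [11] and, for a related equation, [1, Proposition 1]. That route still has three parts: a second iteration to construct the solution, an error estimate, and a bound for $(A-D_k)^{-1}$. Here existence, uniqueness and the rate all come from the single identity (6).

**Remark 2.3.** Summing geometrically decreasing steps is Banach's classical device. Moving the new step to the left side of the inequality is familiar from the fixed point theorems of Kannan [6] and Reich [10] for possibly discontinuous maps. Indeed, by (6), the map $T:x^k\mapsto x^{k+1}$ satisfies Reich's condition

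$$\|Tu-Tv\|\le\sigma^{-1}\big(\|u-v\|+\|Tu-u\|+\|Tv-v\|\big),$$

whose three coefficients have sum less than $1$ exactly when $\|A^{-1}\|<1/3$. The proof above does not rely on these theorems.

## 3. Computational results

One exact computation shows that the factor in (5) cannot be replaced by a smaller function of $\|A^{-1}\|$.

**Example 3.1.** Take $n=1$, $A=\sigma>1$ and $b=0$, so that $x^*=0$ is the only solution. Start from $x^0=-1$. Then $f(x^0)=-(\sigma+1)$, $y^0=1/\sigma$ and $D(y^0)=1$. Hence

$$x^1=-1+\frac{\sigma+1}{\sigma-1}=\frac{2}{\sigma-1}.$$

For every $\sigma>3$, equality holds in (5) at $k=0$. For $1<\sigma\le3$, the first iteration does not reduce the error. So $1/3$ is the exact threshold for guaranteeing a reduction of the error at every iteration. The example does not show that this bound is needed for convergence, since $x^2=0$.

## 4. Conclusion

For $\|A^{-1}\|<1/3$, we have derived the unique solvability of the AVE (1) and the global linear convergence of the iteration (3) from one identity and the triangle inequality. This proves the main theorem of [3] in full, with no condition on the iterates and with the sharp one-step factor $2\|A^{-1}\|/(1-\|A^{-1}\|)$.
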